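# Variational Auto-Encoders: Which manifolds can be paved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained on a sphere with a small enough observation variance $\sigma^2$, a Variational Auto-Encoder of unlimited capacity places its decoder means on a sphere. We ask which other shapes an optimal decoder can produce when the data may be chosen freely.

A first result is a sharp threshold. Every compact semialgebraic set has an eccentricity in $[0,1]$, which for an ellipse is the usual one. The set is produced by some data of Gaussian tail scale $\tau\le\sigma$ if and only if its eccentricity is at most $\tau/\sigma$.

A second result concerns bounded data. If the data is smooth and in general position, any hypersurface produced by an optimal decoder is algebraic. Those that occur are exactly the pieces of cyclides, the bounded stereographic projections of algebraic subsets of a sphere. Tori of revolution and Cassini ovals thus occur at every $\sigma$, while no bounded data yields a non-circular ellipse.

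## 1 Introduction

Berger and Sebag [1] argue that the main bottleneck of a Variational Auto-Encoder (VAE) is the identification of the data manifold, and that it is governed by the sharpness of the observation model. Their test case is an ideal VAE (unlimited networks, latent space and sample size) with observation model $\mathcal N(\cdot,\sigma^2 I)$, trained on a sphere. For large $\sigma$ the decoder collapses to the center. For small $\sigma$ its means fill a sphere, and the model is said to pave the manifold.

This paper asks how much of that success is due to the choice of a sphere. *Which sets can be filled by the means of an optimal decoder, for any data at all?* Without a restriction on the data every set qualifies, since one may sample the data from the model itself. The question becomes nontrivial when the data noise is smaller than $\sigma$, the regime in which [1] observes that the VAE acts as a denoiser.

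Our first claim is that the noise level limits the *shape* of the decoder, independently of its size (Theorem 1). An ellipse, however large, can be paved from data of tail scale $\tau\le\sigma$ if and only if its eccentricity is at most $\tau/\sigma$. The same law holds for all compact semialgebraic sets, in any dimension and codimension.

Our second claim is a classification for bounded data (Theorem 2). For smooth data in general position, a paved hypersurface must satisfy a polynomial equation of a special form, and every such equation occurs. In the plane, this determines all the measures that are optimal for such data.

Section 2 gives the setting and earlier work. Section 3 proves the threshold and Section 4 treats bounded data. The construction of the data, common to both, is in Appendix A.

## 2 Formal Background and Related Work

Throughout, $D\ge2$. As in the proof of Theorem 1 of [1], the evidence lower bound of an ideal VAE is an equality. The model is then described by the law $\rho$ of the decoder mean, an arbitrary probability measure on $\mathbb R^D$. Let $p_\rho$ be the density of $\rho*\mathcal N(0,\sigma^2I)$. Given the data distribution $P$, we call $\rho$ *optimal* if it maximizes
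$$L(\rho)=\int\log p_\rho\,dP .$$
The same $\rho$ is the population nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture [3]. It is also an optimal reproduction law in squared-error rate-distortion theory [2].

The *tail scale* of the data, always assumed finite, is
$$\tau(P)=\inf\Big\{t>0:\int e^{|x|^2/2t^2}dP(x)<\infty\Big\}.$$
Bounded data has tail scale $0$. Adding $\mathcal N(0,\tau^2I)$ noise to it gives tail scale $\tau$.

**Discrete solutions.** In dimension one, bounded data yields a finitely supported optimum [4, 5], and complex analysis bounds the number of atoms [6]. In higher dimension, finiteness was recently proved for finite datasets by Wang [7] (see also [8]). Han, Shen and Wu [9] bound the number of atoms for random samples. These results do not describe solutions of positive dimension.

**Continuous solutions.** The examples known to us come either from symmetry or from a Gaussian factor in the data. The uniform sphere of [1] is solved exactly by Dytso and Cardone [10]. For the related problem of channel capacity, analyticity confines the support to a null set made of analytic submanifolds [11, 12], without telling which submanifolds occur. Manifold recovery by VAEs as $\sigma\to0$ is studied in [13, 14]. We know of no earlier characterization of the attainable shapes at fixed $\sigma$.

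**Optimality conditions.** All proofs take $\sigma=1$, which is a change of scale, and $\gamma$ denotes the standard Gaussian density. For $y=\eta+i\xi\in\mathbb C^D$ let
$$q(y)=\sum_j y_j^2,\qquad a(y)=|\mathrm{Re}\sqrt{q(y)}|,\qquad \hat\nu(y)=\int e^{x\cdot y}d\nu(x).$$
Thus $\hat\gamma=e^{q/2}$ and $a^2=(|q|+\mathrm{Re}\,q)/2$, and
$$|y|^2=2|\eta|^2-\mathrm{Re}\,q. \tag{1}$$
The letters $C,c$ denote positive constants that may change from line to line. The next lemma restates the classical conditions [2, 3].

**Lemma 1.** *Let $\nu=(\gamma/p_\rho)P$ and $F=\hat\nu$.*

*(i) $F$ is entire and $|F(y)|\le C_te^{t^2|\eta|^2/2}$ for each $t>\tau(P)$. For bounded data, $|F(y)|\le Ce^{C|\eta|}$.*

*(ii) $\rho$ is optimal if and only if $F\le e^{q/2}$ on $\mathbb R^D$. In that case every $y\in\operatorname{supp}\rho$ satisfies*
$$F(y)=e^{q(y)/2},\qquad\nabla F(y)=yF(y). \tag{2}$$

*(iii) Conversely, let $\rho$ have compact support. Let $\nu$ be any function with $0\le\nu\le2\gamma$ and $\hat\nu\le e^{q/2}$ on $\mathbb R^D$, with equality on $\operatorname{supp}\rho$. Then $P=p_\rho\nu/\gamma$ is a probability density, and $\rho$ is its unique optimum.*

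*Proof.* (i) Choose $R$ with $\rho(|y|\le R)>0$. Then $\nu\le Ce^{R|x|}P$. Now use $(R+|\eta|)|x|\le |x|^2/2s^2+s^2(R+|\eta|)^2/2$ with $\tau(P)<s<t$. The bounded case is immediate.

(ii) The function $g(y)=e^{-q/2}F=\int\gamma(x-y)p_\rho(x)^{-1}dP(x)$ satisfies $\int g\,d\rho=1$. The derivative of $L$ at $\rho$ toward $\delta_y$ is $g(y)-1$, so optimality implies $g\le1$. Conversely, if $g\le1$ then
$$L(\rho')-L(\rho)\le\int(p_{\rho'}/p_\rho-1)\,dP=\int g\,d\rho'-1\le0 .$$
On $\operatorname{supp}\rho$, $g$ must reach its maximum $1$, which gives (2).

(iii) The mass of $P$ is $\int e^{-q/2}\hat\nu\,d\rho=1$, and $\rho$ is optimal by (ii). Equality in the last display forces $p_{\rho'}=p_\rho$ on a set of positive Lebesgue measure, hence everywhere by analyticity. So $\rho'=\rho$. ∎

## 3 Impact of the data tails

### 3.1 The eccentricity of a set

For $v\in\mathbb C^D\setminus\{0\}$, the curve $t\mapsto\mathrm{Re}(e^{it}v)$ is an ellipse, possibly flat. Write $v=e^{i\vartheta}(u+iu')$ with $u,u'$ real, orthogonal and $|u|\ge|u'|$. The eccentricity of this ellipse is given by
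$$\operatorname{ecc}(v)^2=1-\frac{|u'|^2}{|u|^2}=\frac{2|q(v)|}{|v|^2+|q(v)|}.$$
We have $a(v)^2=(|u|^2-|u'|^2)\cos^2\vartheta$ and $|\mathrm{Re}\,v|^2=|u|^2\cos^2\vartheta+|u'|^2\sin^2\vartheta$. Therefore
$$a(v)\le\operatorname{ecc}(v)\,|\mathrm{Re}\,v|,\qquad 2|\mathrm{Re}\,v|^2\ge(1-\operatorname{ecc}(v)^2)\,|v|^2. \tag{3}$$

Let $M\subset\mathbb R^D$ be semialgebraic, that is, described by finitely many polynomial equations and inequalities. Let $\mathcal C(M)\subset\mathbb C^D$ be the common zero set of the top-degree parts of the real polynomials vanishing on $M$. Define
$$\operatorname{ecc}(M)=\max\{\operatorname{ecc}(v):v\in\mathcal C(M),\ |v|=1\},$$
with value $0$ if $\mathcal C(M)=\{0\}$.

| Set $M$ | $\operatorname{ecc}(M)^2$ |
|---|---|
| Sphere, torus of revolution, Cassini oval | $0$ |
| Ellipse or ellipsoid, extreme semi-axes $r_{\min},r_{\max}$ | $1-r_{\min}^2/r_{\max}^2$ |
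| Plane curve $y_1^4+y_2^4=1$ | $2\sqrt2-2$ |
| Segment, arc of parabola | $1$ |

For an ellipsoid, the ellipses attached to $\mathcal C(M)$ are the dilates of its central plane sections. For the quartic, take $v=(1,e^{i\pi/4})$.

Let $M_{\mathbb C}$ be the Zariski closure of $M$ in $\mathbb C^D$. We use two standard facts.

* The lines of $\mathcal C(M)$ are the points at infinity of the projective closure of $M_{\mathbb C}$.
* An entire function vanishing on $M$ vanishes on $M_{\mathbb C}$. Indeed, Zariski closure preserves the dimension of semialgebraic sets [15, §2.8]. So $M$ contains an open piece of the real regular locus of each irreducible component, and the identity theorem applies.

### 3.2 A sharp threshold

The data will be built by thinning the tails of the model and then restoring the optimality conditions with a small correction. The correction is supplied by the following statement, proved in Appendix A.

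**Proposition 1.** *Let $Q=(Q_1,\dots,Q_m)$ be entire functions, real on $\mathbb R^D$, with $\log(2+|Q(y)|)=o(|y|^{1/2})$. Assume that the set $\Omega=\{y\in\mathbb C^D:|Q(y)|\le2\}$ has bounded intersection with $\mathbb R^D$. Let $h$ be convex and nondecreasing on $[0,\infty)$, and put*
$$w(x)=\inf_{r\ge0}\exp\big(h(r+1)+(D+2-|x|)\,r\big).$$
*Let $\nu_n$ be functions such that, for some $c>0$, some $\varepsilon_n\to0$ and all large $n$, one has $cw\le\nu_n\le\gamma$ and*
$$|e^{q/2}-\hat\nu_n|\le\varepsilon_n\exp\big(h(|\eta|)-c|y|^{2/3}\big)\quad\text{on }\Omega. \tag{4}$$
*Then for large $n$ there is a smooth real function $\omega$, with $|\omega|\le\nu_n/2$, such that $\nu=\nu_n+\omega$ satisfies $\hat\nu\le e^{q/2}$ on $\mathbb R^D$, with equality at the real zeros of $Q$.*

Condition (4) will be checked through radial symmetry. If $\nu_n$ is radial, then $e^{q/2}-\hat\nu_n$ is an entire function of $q$, and can be evaluated at $(\sqrt q,0,\dots,0)$. If moreover $0\le\nu_n\le\gamma$ and $\nu_n=\gamma$ on the ball of radius $R_n$, this gives
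$$|e^{q/2}-\hat\nu_n|\le e^{-R_n}\int e^{|x|+ax_1}\gamma(x)\,dx\le Ce^{-R_n}e^{a^2/2+a}. \tag{5}$$

**Theorem 1.** *Let $\rho$ be a probability measure whose support $M$ is compact and semialgebraic. Let $\sigma>0$ and $0\le\tau\le\sigma$. There exists a data distribution of tail scale $\tau$ for which $\rho$ is optimal if and only if*
$$\sigma\operatorname{ecc}(M)\le\tau .$$
*In that case the data can be chosen so that $\rho$ is the unique optimum.*

*Proof. Necessity.* By Lemma 1, $F=e^{q/2}$ on $M$, hence on $M_{\mathbb C}$. For every $t>\tau$, the bound on $F$ gives
$$|\eta|^2-|\xi|^2\le t^2|\eta|^2+C\quad\text{on }M_{\mathbb C}.$$
Take a nonzero $v\in\mathcal C(M)$, and multiply it by a phase so that $v=u+iu'$ as above. By curve selection at the corresponding point at infinity, $M_{\mathbb C}$ contains a meromorphic germ $y(\zeta)=\zeta^{-n}(v+O(\zeta))$ with $n\ge1$. Letting $\zeta\to0$ through positive reals yields $|u|^2-|u'|^2\le t^2|u|^2$. Hence $\operatorname{ecc}(M)\le\tau$.

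*Sufficiency.* For $\tau=1$ take $P=p_\rho$. Assume now that $\operatorname{ecc}(M)\le\tau<1$. Choose finitely many nonzero real polynomials $Q_i$, vanishing on $M$, whose top-degree parts cut out $\mathcal C(M)$.

When $y\to\infty$ in $\Omega$, every limit point of $y/|y|$ lies in $\mathcal C(M)$. By (3) and compactness,
$$a(y)^2\le\tau^2|\eta|^2+o(|y|^2),\qquad|y|\le C(1+|\eta|)\qquad\text{on }\Omega .$$
Real points have $a(y)=|y|$, so $\Omega\cap\mathbb R^D$ is bounded.

The maximum of $(a^2-\tau^2|\eta|^2)_+$ over $\Omega\cap\{|y|\le r\}$ is a semialgebraic function of $r$. Being $o(r^2)$, it is $O(r^p)$ for some $p\in(1,2)$. For $C$ large we thus have, on $\Omega$,
$$a^2/2+a+|y|^{2/3}\le h(|\eta|),\qquad\text{where }h(r)=\tau^2r^2/2+C(1+r^p). \tag{6}$$
The associated $w$ is positive, radial and nonincreasing in $|x|$. Moreover $|x|^{-2}\log w(x)\to-1/2\tau^2$, the limit being $-\infty$ if $\tau=0$. In particular $w\le C\gamma$.

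Put $\nu_n=\min(\gamma,nw)$. Then $\nu_n\ge cw$, and $\nu_n=\gamma$ on balls of radii $R_n\to\infty$. Estimates (5) and (6) give (4). By Proposition 1 and Lemma 1(iii), $\rho$ is the unique optimum for $P=p_\rho\nu/\gamma$. At infinity $\nu$ is comparable to $w$ and $p_\rho/\gamma=e^{O(|x|)}$, so $\tau(P)=\tau$. ∎

### 3.3 Consequences for the model sharpness

The failure described in [1] compares $\sigma$ with the radius of the data, and disappears when the manifold is enlarged. The present one does not. Take data on an ellipse with axis ratio $2:1$, with any density and Gaussian noise of standard deviation $\tau$. If $\sigma>2\tau/\sqrt3$, the necessity argument shows that an optimal decoder contains no arc of an ellipse of that shape, whatever its size.

A fixed observation covariance $\Sigma$ reduces to the isotropic case through $x\mapsto\Sigma^{-1/2}x$. With bounded data, the only ellipsoids that can be paved are therefore translates of level sets of $y^\top\Sigma^{-1}y$. In particular, no constant diagonal covariance can pave a tilted ellipse. This is an exact instance of the concern raised in [1] about manifolds that are not aligned with the axes.

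## 4 Inspecting the bounded case

### 4.1 Setting

We call *cyclide* the real zero set of a real polynomial
$$Q=q^k+A_1q^{k-1}+\dots+A_k,\qquad k\ge1,\quad\deg A_j\le j. \tag{7}$$
The case $k=1$ gives spheres and points. The case $k=2$ gives the classical Darboux cyclides and bicircular quartics, among them tori of revolution, Cassini ovals and limaçons.

The class is stable under finite unions and similarities. Substituting $(2y,q-1)/(q+1)$ into a polynomial shows that cyclides are the stereographic projections of the algebraic subsets of the $D$-sphere that miss the pole.

The usual bound on the roots of a monic polynomial, followed by (1), gives
$$|q|\le C(1+|y|)\quad\text{and}\quad|y|\le C(1+|\eta|)\qquad\text{wherever }|Q(y)|\le2. \tag{8}$$

We call the data *regular* if it satisfies two conditions.

1. It has a positive $C^\infty$ density on a set $X$. Here $X$ is either a compact smooth submanifold without boundary, of dimension $1\le d<D$, or a compact domain with smooth boundary. Put $S=X$ in the first case and $S=\partial X$ in the second.
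2. For at least one unit vector $\theta$, the critical points of $x\mapsto\theta\cdot x$ on $S$ are nondegenerate, and no three of them are collinear.

The second condition is one of general position. By Sard's theorem it always holds when $S$ bounds a convex body.

### 4.2 Results and analysis

**Theorem 2.** *Fix any $\sigma>0$.*

*(a) For bounded data, every semialgebraic subset of the support of an optimum lies on a cyclide.*

*(b) For regular data, the support of an optimum lies in the union of a cyclide and a real-analytic set of dimension at most $D-2$.*

*(c) Every probability measure on a cyclide is the unique optimum for some regular data.*

*(d) There is a compact analytic hypersurface, no open piece of which is algebraic, on which every probability measure is the unique optimum for some data with a density in $C_c^\infty(\mathbb R^D)$.*

By (b) and (c), a smooth hypersurface can be paved from regular data if and only if it lies on a cyclide. By (d), boundedness alone is not enough in (b).

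For bounded data, (2) places the support in the convex hull of the data. When $D=2$, only finitely many of its points therefore lie off the cyclide in (b), and they can be added to it. Thus **a measure in the plane is optimal for some regular data if and only if it is carried by a cyclide.**

The proof rests on three lemmas.

**Lemma 2.** *If $V\subset\mathbb C^D$ is algebraic and $\mathrm{Re}\,q\le C(1+|y|)$ on $V$, then $V\cap\mathbb R^D$ lies on a cyclide.*

*Proof.* We may assume $V\neq\emptyset$. Let $\overline V$ be the closure of the image of $V$ under $y\mapsto[1:y:q(y)]\in\mathbb P^{D+1}$. It is a projective algebraic set.

Suppose it contains $[0:0:1]$. Curve selection gives a meromorphic germ $y(\zeta)\in V$ along which $|q|/(1+|y|)\to\infty$. Write $q(y(\zeta))\sim\beta\zeta^{-n}$, and let $\zeta\to0$ along a ray where $\beta\zeta^{-n}>0$. There $\mathrm{Re}\,q\sim|q|$, which contradicts the hypothesis.

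Hence some homogeneous polynomial $\Phi$ vanishes on $\overline V$ and has $\Phi(0,0,1)=1$. Taking real parts of the coefficients of $\Phi$, the polynomial $\Phi(1,y,q(y))$ has the form (7) and vanishes on $V\cap\mathbb R^D$. ∎

The next lemma studies a complex zero set through the asymptotics of a Fourier–Laplace transform, a method familiar from the Pompeiu problem [22].

**Lemma 3.** *Let the data be regular. Let $V$ be the union of the $(D-1)$-dimensional components of the set of complex solutions of (2). Then $V\cap\mathbb C\theta$ is finite for a set of real unit vectors $\theta$ of positive measure.*

*Proof.* Condition 2 is open in $\theta$. For almost every $\theta$, the function $\theta\cdot x$ has a unique maximum point $x_+$ and a unique minimum point on $X$, because support functions are differentiable almost everywhere. Fix $\theta$ with all these properties, and let $x_1,\dots,x_N$ be the critical points.

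The measure $\nu$ of Lemma 1 has a smooth positive density on $X$. Stationary phase (Appendix B.1) gives $\alpha>0$ and nonzero constants $c_j,c_+$ such that, for smooth $\psi$,
$$\int\psi\,e^{it\theta\cdot x}d\nu=t^{-\alpha}\Big(\sum_jc_j\psi(x_j)e^{it\theta\cdot x_j}+o(1)\Big),\qquad t\to+\infty, \tag{9}$$
$$\int\psi\,e^{\lambda\theta\cdot x}d\nu=\lambda^{-\alpha}e^{\lambda\theta\cdot x_+}\big(c_+\psi(x_+)+o(1)\big),\qquad\mathrm{Re}\,\lambda\to+\infty. \tag{10}$$
Estimate (9) is uniform for $\psi$ in bounded subsets of $C^\infty$, and (10) is uniform in $\mathrm{Im}\,\lambda$.

The function $F(\lambda\theta)-e^{\lambda^2/2}$ is not identically zero, by Lemma 1(i). If $V\cap\mathbb C\theta$ were infinite, it would therefore contain points $y_n=\lambda_n\theta$ with $|\lambda_n|\to\infty$.

*First case: $\mathrm{Re}\,\lambda_n$ is unbounded.* Passing to a subsequence and possibly changing $\theta$ into $-\theta$, assume $\mathrm{Re}\,\lambda_n\to+\infty$. By (10), $\theta\cdot\nabla F(y_n)/F(y_n)\to\theta\cdot x_+$. By (2) this ratio equals $\lambda_n$, a contradiction.

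*Second case: $\mathrm{Re}\,\lambda_n$ is bounded.* As $V$ is invariant under conjugation, we may assume $t_n=\mathrm{Im}\,\lambda_n\to+\infty$. Choose a real 2-plane $\Pi$ through the origin on which the orthogonal projections $x_j'$ of the $x_j$ are distinct, with no three collinear. Let $\Pi_{\mathbb C}$ be its complexification.

For bounded $z$, $e^{q(y_n+z)/2}$ is $O(e^{-t_n^2/4})$. By (9), along a subsequence,
$$t_n^\alpha\,(F-e^{q/2})(y_n+z)\ \longrightarrow\ f(z)=\sum_j\beta_je^{x_j'\cdot z},\qquad\beta_j\ne0,$$
locally uniformly in $z\in\Pi_{\mathbb C}$. The gradients converge as well.

Since $V$ is a hypersurface, $V\cap(y_n+\Pi_{\mathbb C})$ has a component of positive dimension through $y_n$. This component is connected and unbounded, so it has points at every distance $r$ from $y_n$. At these points $F-e^{q/2}$ and its gradient vanish. In the limit, the set $Z=\{f=0,\ \nabla f=0\}$ meets every sphere $|z|=r$. We reach a contradiction by showing that $Z$ is discrete.

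First, $\mathrm{Re}\,z$ is bounded on $Z$. Otherwise take $z_n\in Z$ with $|\mathrm{Re}\,z_n|\to\infty$ and $\mathrm{Re}\,z_n/|\mathrm{Re}\,z_n|\to u$. Divide the terms $\beta_je^{x_j'\cdot z_n}$ by the largest of their moduli, and extract limits $\delta_j$, not all zero. Only the indices maximizing $u\cdot x_j'$ can have $\delta_j\ne0$. There are at most two of them, since the corresponding points are collinear. The relations $\sum\delta_j=0$ and $\sum\delta_jx_j'=0$ then force all $\delta_j=0$, which is absurd.

Consequently $|e^{q(z)}|\to0$ at infinity on $Z$. On an irreducible component of positive dimension, this modulus would attain its maximum. Then $e^q$ would be a nonzero constant on an unbounded subset of $Z$, which is impossible. So $Z$ is discrete. ∎

The last lemma belongs to a known family of algebraicity criteria by line sections (compare [21]). We prove the form we need with Kronecker's Hankel matrices.

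**Lemma 4.** *Let $V\subset\mathbb C^D$ be an analytic hypersurface contained in the zero set of an entire function $G$ of exponential type, with $G(0)\ne0$. If $V\cap\mathbb C\theta$ is finite for a set of real unit vectors $\theta$ of positive measure, then $V$ is algebraic.*

*Proof.* By Jensen's formula, the area of $V$ in the ball of radius $r$ is $O(r^{2D-1})$. The Lelong–Stoll theorem [20, Ch. 3] states that a hypersurface with this growth is the zero set of an entire function $f$ of order at most $1$. Define homogeneous polynomials $\ell_n$ of degree $n$ by
$$\lambda\,\partial_\lambda\log f(\lambda y)=\sum_{n\ge1}\ell_n(y)\lambda^n\qquad(\lambda\text{ small}). \tag{11}$$

For some $N$, the function $f(\lambda\theta)$ has at most $N$ zeros $\lambda_i$, counted with multiplicity, for a non-null set of $\theta$. For these $\theta$, Hadamard's factorization gives $\ell_n(\theta)=-\sum_i\lambda_i^{-n}$ when $n\ge2$. The matrix $(\ell_{n+j}(\theta))_{n\ge2,\,0\le j\le N}$ then has rank at most $N$.

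The maximal minors of this matrix are homogeneous polynomials, so they vanish identically. Hence there are polynomials $U_0,\dots,U_N$, not all zero, with
$$\sum_jU_j\,\ell_{n+j}=0\qquad\text{for all }n\ge2 .$$
Taking homogeneous parts, we may assume that $U_j$ is homogeneous of degree $l-j$ for a common $l$. In particular $\sum_jU_j\not\equiv0$.

By these relations, the product of (11) with $\sum_jU_j(y)\lambda^{N-j}$ is a polynomial in $\lambda$. If $y\in V$, the left side of (11) has a pole at $\lambda=1$, so $\sum_jU_j(y)=0$. Thus $V$ lies in an algebraic hypersurface, and is a union of its irreducible components. ∎

*Proof of Theorem 2.* For bounded data, Lemma 1(i) gives $\mathrm{Re}\,q\le C(1+|y|)$ wherever $F=e^{q/2}$.

(a) If $M\subset\operatorname{supp}\rho$ is semialgebraic, then $F=e^{q/2}$ on $M_{\mathbb C}$. Apply Lemma 2.

(b) Translate so that the first coordinate is positive on $X$. The complex solutions of (2) form a proper analytic set containing $\operatorname{supp}\rho$. It is the union of the hypersurface $V$ of Lemma 3 and an analytic set of complex dimension at most $D-2$. The real points of the latter have real dimension at most $D-2$.

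The function $G=\partial_1F-y_1F$ has exponential type, vanishes on $V$, and is positive at $0$. By Lemmas 3 and 4, $V$ is algebraic. By Lemma 2, its real points lie on a cyclide.

(c) Take $Q$ as in (7) and $\nu_n=\gamma\,\mathbf 1_{|x|\le n}$. By (5), (8) and $a^2\le|q|$, condition (4) holds with $h(r)=C(1+r)$. For this $h$ the function $w$ is bounded with compact support, so $\nu_n\ge cw$ for large $n$. Proposition 1 and Lemma 1(iii) provide the data. Its density is smooth and positive on a closed ball and zero outside, so it is regular.

(d) See Appendix B.2. ∎

Bounded data is strictly more restrictive than tail scale zero. The plane curve $|y|^4=1+y_1^3$ has eccentricity $0$, so Theorem 1 produces it with $\tau=0$. But $|q|$ is of order $|y|^{3/2}$ along its complex branches at infinity. By (8) it lies on no cyclide, so no bounded data produces it.

## 5 Conclusion and Perspectives

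The Gaussian observation model restricts the shapes that an ideal VAE can output. The ratio of the tail scale to $\sigma$ is exactly the largest eccentricity available. For regular bounded data, the hypersurfaces that remain are those lying on cyclides, and the sphere of [1] is the simplest of them.

These statements concern exact optima. A forbidden shape may still be approximated closely, and a first perspective is to quantify the likelihood lost by imposing it.

A second perspective concerns noiseless data. The datasets built here are full-dimensional. Theorem 2(b) applies to data lying exactly on a manifold, but we have not determined which cyclides such data can produce. In particular, we do not know whether a connected closed hypersurface other than a sphere can carry data whose optimal decoder fills a hypersurface.

## Appendix A. Detailed construction of the data

We prove Proposition 1. The argument is an extension from a variety with bounds, in the spirit of Ehrenpreis [19]. It uses Bombieri's singular weights [18] and the following theorem of Hörmander [16, Thm 4.4.2].

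> If $\Psi$ is plurisubharmonic on $\mathbb C^D$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Psi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\Psi}(1+|y|^2)^{-2}\le\int|f|^2e^{-\Psi}$.

Write $T=e^{q/2}-\hat\nu_n$ and $\varepsilon=\varepsilon_n$. Since $\nu_n\le\gamma$, we have $T\ge0$ on $\mathbb R^D$. All constants below are independent of $n$.

### A.1 An entire function matching $T$

Let
$$\varphi(y)=h(|\eta|)+\sum_j\Big(|\eta_j|-\mathrm{Re}\sqrt{1+|\eta_j|+i\xi_j}\Big).$$
Each term of the sum is even in $\eta_j$ and harmonic off $\eta_j=0$. Its right derivative in $\eta_j$ at $0$ is at least $1/2$, so it is subharmonic. As $h(|\eta|)$ is convex, $\varphi$ is plurisubharmonic. Moreover
$$h(|\eta|)-D(1+|y|)^{1/2}\le\varphi(y)\le h(|\eta|)+D|\eta|-\tfrac12|y|^{1/2}.$$
By Cauchy's inequalities, $|\nabla Q|\le e^{o(|y|^{1/2})}$ at infinity. So (4) implies
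$$|T|\,(1+|\nabla Q|)\,e^{-\varphi}\le C\varepsilon\,e^{-c|y|^{2/3}/2}\quad\text{on }\Omega. \tag{12}$$

Let $\Theta$ be a smooth function of $|Q|^2$ with values in $[0,1]$, equal to $1$ for $|Q|\le1$ and to $0$ for $|Q|\ge2$. The form $f=\bar\partial(\Theta T)=T\bar\partial\Theta$ is supported where $1\le|Q|\le2$. Apply Hörmander's theorem with $\Psi=2\varphi+(2D+4)\log|Q|$. By (12), the solution satisfies
$$\int|v|^2e^{-2\varphi}\,|Q|^{-2D-4}\,(1+|y|^2)^{-2}\le C\varepsilon^2. \tag{13}$$
The function $K=\Theta T-v$ is entire. The mean value inequality on unit balls, with (12), (13) and the growth of $Q$, gives
$$|K(y)|\le C\varepsilon\exp\big(h(|\eta|+1)+D|\eta|-\tfrac14|y|^{1/2}\big). \tag{14}$$

Now let $y$ be real with $0<|Q(y)|\le1/2$. Such points form a bounded set. So for a small fixed $c$, we have $|Q|\le2|Q(y)|\le1$ on the complex ball of center $y$ and radius $r=c|Q(y)|$. On that ball $v=T-K$ is holomorphic, and (13) gives $|v(y)|\le C\varepsilon r^{-D}|Q(y)|^{D+2}$. Hence
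$$|T-K|\le C\varepsilon|Q|^2\quad\text{at real points where }|Q|\le1/2. \tag{15}$$
The real zeros of $Q$ are included by continuity, since they are nowhere dense.

### A.2 Back to the data space

For $A>0$ put $w_A(x)=\inf_{r\ge0}\exp(h(r+1)+(A-|x|)r)$, so that $w=w_{D+2}$. These functions are positive near $0$ and decay faster than any exponential. They satisfy $w_A(x)\le w_{A+1}(x')$ whenever $|x-x'|\le1$.

By (14), the integral
$$\kappa(x)=(2\pi)^{-D}\int K(\eta+i\xi)\,e^{-x\cdot(\eta+i\xi)}d\xi$$
defines a smooth function. It does not depend on $\eta$, by Cauchy's theorem. Choosing $\eta$ of length $r$ in the direction of $x$ gives $|\kappa|\le C\varepsilon w_D$. Fourier inversion gives $\hat\kappa=K$.

Fix a radial function $0\le\chi\le1$, supported in the unit ball and equal to $1$ for $|x|\le1/2$. Take it of Gevrey class $3/2$, meaning that its derivatives of order $l$ are bounded by $C^{l+1}(l!)^{3/2}$. Integrating by parts and optimizing over $l$ gives $|\hat\chi(y)|\le Ce^{|\eta|-c|y|^{2/3}}$. By the Paley–Wiener theorem, $(\sum Q_i^2)\hat\chi=\hat\chi_Q$ for a smooth real $\chi_Q$ supported in the unit ball.

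Put $b=w_{D+1}*\chi$ and $b_Q=w_{D+1}*\chi_Q$. Then $b\ge cw_D$ and $|b_Q|\le Cw$. On $\mathbb R^D$ we have
$$\hat b_Q=|Q|^2\hat b,\qquad\hat b\ge\hat b(0)>0,\qquad|K|\le C\varepsilon\hat b,$$
where the middle inequality holds because $b$ is even.

Define $\omega=\mathrm{Re}\,\kappa-\delta b_Q$. Then $|\omega|\le C(\varepsilon+\delta)w\le\nu_n/2$ for a fixed small $\delta>0$ and all large $n$. On $\mathbb R^D$, the function $\nu=\nu_n+\omega$ satisfies
$$e^{q/2}-\hat\nu=T-\mathrm{Re}\,K+\delta|Q|^2\hat b .$$

* Where $|Q|\le1/2$, (15) shows that this is at least $(\delta\hat b(0)-C\varepsilon)|Q|^2$, and that it vanishes when $Q=0$.
* Where $|Q|>1/2$, it is at least $(\delta/4-C\varepsilon)\hat b$, since $T\ge0$.

Both lower bounds are nonnegative for large $n$. ∎

## Appendix B. Complements on bounded data

### B.1 The estimates (9) and (10)

Let $X$ be a submanifold of dimension $d$. Then (9) is the stationary phase formula [17, §7.7], with $\alpha=d/2$ and an error controlled by finitely many derivatives of $\psi$.

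For (10), split $\psi$ into a part supported near $x_+$ and a part supported where $\theta\cdot x\le\theta\cdot x_+-\delta$. In Morse coordinates, the first part contributes $e^{\lambda\theta\cdot x_+}$ times
$$\int e^{-\lambda|u|^2}\psi_1(u)\,du=(\pi/\lambda)^{d/2}\big(\psi_1(0)+O(1/|\lambda|)\big),$$
uniformly in $\mathrm{Re}\,\lambda\ge0$ [17, Lemma 7.7.3]. Here $\psi_1(0)$ is a fixed positive multiple of $\psi(x_+)$.

For the second part, write $\lambda=s+it$ and put $e^{s\theta\cdot x}$ in the amplitude. Stationary phase bounds its contribution by
$$C(1+s)^Ce^{s(\theta\cdot x_+-\delta)}(1+|t|)^{-d/2}.$$
Since $|\lambda|\le(1+s)(1+|t|)$, this is $o(|\lambda|^{-d/2}e^{s\theta\cdot x_+})$ as $s\to+\infty$.

Now let $X$ be a domain with outer normal $\mathbf n$. For smooth $g$,
$$\int_Xg\,e^{\lambda\theta\cdot x}=\frac1\lambda\int_S(\theta\cdot\mathbf n)\,g\,e^{\lambda\theta\cdot x}-\frac1\lambda\int_X(\theta\cdot\nabla g)\,e^{\lambda\theta\cdot x}.$$
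Iterate this identity $D+1$ times and apply the previous case to $S$. Since $\theta\cdot\mathbf n=\pm1$ at the critical points, (9) and (10) follow with $\alpha=(D+1)/2$.

### B.2 A non-algebraic optimum

We prove Theorem 2(d). Let
$$E(s)=\prod_{j\ge1}(1+4^{-j}s),\qquad Q(y)=E(q(y))-y_1-2 .$$
On $\mathbb R^D$, $Q$ is strictly convex, negative at $0$, and tends to $+\infty$. Its zero set is therefore a compact analytic hypersurface.

If an open piece of it lay in an algebraic hypersurface, a smaller piece would be semialgebraic. The image of that piece under $y\mapsto(|y|^2,y_1)$ would be an infinite semialgebraic subset of the graph of $E-2$. The entire function $E$ would then be algebraic, hence a polynomial. But it has infinitely many zeros.

It remains to apply Proposition 1. The growth condition holds, as $\log(2+|Q|)=O(\log^2(2+|y|))$.

We claim that $|E(s)|\ge c|s|$ when $|s|$ is large and $|\mathrm{Re}\sqrt s|\ge1$. Choose $J$ with $1/2\le4^{-J}|s|\le2$.

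* The factors with $j<J$ have modulus at least $1$, and the first two have modulus at least $c|s|$.
* The factors with $j>J$ have a product of modulus at least $\prod_{l\ge1}(1-2\cdot4^{-l})>0$.
* The factor $j=J$ has modulus $4^{-J}|\sqrt s-i2^J|\,|\sqrt s+i2^J|\ge1/(2|s|)$.

This proves the claim. On $\Omega$ we have $|E(q)|\le|y|+4$. So either $a\le1$ or $|q|\le C(1+|y|)$. Using (1) in the second case, we get $a^2\le C(1+|\eta|)$ throughout $\Omega$.

Take $\nu_n(x)=\gamma(x)\chi(x/n)$, with $\chi$ as in A.2. Leibniz's rule gives
$$|\partial_1^l(\gamma-\nu_n)|\le C^{l+1}(l!)^{3/2}e^{-|x|^2/4}\,\mathbf 1_{|x|\ge n/2}.$$
Evaluate the transform at $(\sqrt q,0,\dots,0)$, integrate by parts $l$ times, and optimize over $l$:
$$|e^{q/2}-\hat\nu_n|\le Ce^{-n^2/32}\exp\big(2a^2-c|q|^{1/3}\big).$$
By (1), $|y|^{2/3}\le|q|^{1/3}+C(1+|\eta|)$. Hence (4) holds with $h(r)=C(1+r)$, and $\nu_n\ge cw$ for large $n$ as in part (c). Proposition 1 and Lemma 1(iii) then give the required data, with a smooth compactly supported density. ∎
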